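# A Sharp Limit to Residual-Based Testing for Cross-section Correlation in Gaussian Panels with Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Reese showed that estimated time effects invalidate the CD test, and they repaired the test. We ask whether the residuals can be repaired instead, so that all tests designed for the errors keep their level. The setting is the two-way fixed effects model with known slopes, Gaussian errors and unknown unit variances bounded away from zero and infinity, as $N,T\to\infty$ with $\log N=o(T)$. With fixed variances the answer is no. For every estimator of the time effects, some test that has level $\alpha$ on the errors, whatever their variances, has worst-case size at least $\Phi(\sqrt2-\Phi^{-1}(1-\alpha))-o(1)$ on the residuals. This is 41% at a nominal 5%. A randomized GLS estimator attains the bound, and it asymptotically removes the distortion from every test that uses only the sample correlations. If the variances are i.i.d. draws from an unknown distribution, all tests can be repaired uniformly in that distribution if and only if $\sqrt T/N\to0$.

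## 1 Introduction

Tests for cross-section dependence are derived for model errors and applied to residuals. Juodis and Reese (2022) showed that this substitution can fail once the model contains period-specific parameters: the CD statistic of Pesaran (2004, 2015) acquires a bias of order $\sqrt T$. Their remedy is a randomly weighted statistic, valid when $\sqrt T/N\to0$. Pesaran and Xie (2023) give an analytic correction for latent factor models with proportional $N$ and $T$.

Each of these remedies keeps the residuals and changes one statistic. The strongest improvement would go the other way. One would estimate the time effects so that the residuals behave like the errors, and then use any test with its usual critical values. This paper determines how far that is possible in the Gaussian two-way fixed effects model with known slopes. Assuming bounded variances and $\log N=o(T)$, we find the following.

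1. If the unit variances are fixed unknown parameters, no estimator repairs all tests. The smallest achievable worst-case size of a 5% test converges to 40.9%. The limit does not depend on the ratio of $N$ to $T$.
2. Feasible GLS with added Gaussian noise attains this limit. On its residuals, the entire sample correlation matrix has asymptotically the same distribution as on the errors, in total variation.
3. If the variances are i.i.d. draws, as Juodis and Reese assume, all tests can be repaired, uniformly in the variance distribution, if and only if $\sqrt T/N\to0$. Their rate condition for one statistic is thus the exact condition for all statistics at once.

Gaussian errors are a special case of the model of Juodis and Reese, so the lower bounds also apply to larger classes of errors. The positive results are proved for Gaussian errors and additive time effects only. In those two respects the earlier corrections are more general.

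The first result is an incidental parameters problem in the sense of Neyman and Scott (1948) that belongs to the model, not to a particular estimator. It requires both the $T$ time effects and the $N$ variances, and disappears if either set is known.

Constructing residuals with a convenient distribution is an old idea (Theil, 1965), as is using a deliberately noisy estimator to restore a null distribution (Durbin, 1973). Pivotal quantities evaluated at a posterior draw have their nominal distribution on average over a correct prior (Johnson, 2007; Covington and Miller, 2025). Spector, Barber and Candès (2025) obtain exact tests of independence between clusters by estimating the model cluster by cluster. Our total variation criterion, and the use of priors to bound it from below, are closest to the sample amplification problem of Axelrod et al. (2020, 2022). We are not aware of an earlier bound over all estimators of the time effects.

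Section 2 states the problem. Sections 3 and 4 treat fixed and random variances, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** $\iota$ is a vector of ones, $\Phi$ is the standard normal distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. For positive weights $w$ we write $|w|=\sum_iw_i$ and $\bar e_w=\sum_iw_ie_i/|w|$. A bar without subscript is an unweighted average over units. TV is total variation distance, and $C$ is a constant that may change between lines.

## 2 The testing problem

As in the theory of Juodis and Reese, slope coefficients are known and can be set to zero:
$$y_{it}=\mu_i+\tau_t+\varepsilon_{it},\qquad \varepsilon_{it}=\sigma_i\eta_{it}.\tag{1}$$

**Assumption 1.** The $\eta_{it}$ are i.i.d. $N(0,1)$. The $\sigma_i$ lie in a fixed interval $[\underline\sigma,\bar\sigma]\subset(0,\infty)$, normalized so that $\underline\sigma<1<\bar\sigma$. Moreover $N,T\to\infty$ with $\log N=o(T)$.

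Subtract each unit's time average and use orthonormal coordinates for the remaining $n=T-1$ dimensions. The model becomes
$$y_i=\tau+\varepsilon_i\in\mathbb R^n,\qquad \varepsilon_i\sim N(0,\sigma_i^2I_n).\tag{2}$$
An *estimator* $\hat\tau$ is any function of the original data and of independent random numbers. Its residuals are $\hat\varepsilon_i=y_i-\hat\tau$. They share the *contrasts* $\varepsilon_i-\varepsilon_j$ with the errors.

For an array $e=(e_1,\dots,e_N)$ of errors or residuals, put
$$s_{ij}=e_i'e_j/n,\qquad s_i=s_{ii},\qquad u_i=e_i/\|e_i\|,\qquad \rho_{ij}=u_i'u_j .$$
The $\rho_{ij}$ are the usual sample correlations.

Let $P$ be the law of the errors and $Q$ that of the residuals. The largest rejection probability that a level-$\alpha$ test can have on the residuals is
$$\Psi_\alpha(Q,P)=\sup\{E_Q\phi:\ 0\le\phi\le1,\ E_P\phi\le\alpha\}.\tag{3}$$
As a function of $\alpha$, $\Psi_\alpha-\alpha$ is concave and nonnegative with maximum $\mathrm{TV}(Q,P)$. Hence
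$$\min(\alpha,1-\alpha)\,\mathrm{TV}(Q,P)\le\Psi_\alpha(Q,P)-\alpha\le\mathrm{TV}(Q,P).\tag{4}$$
All tests are therefore repaired exactly when $\mathrm{TV}(Q,P)\to0$.

### 2.1 Heuristic discussion of the lower bound

The variance estimator of Grubbs (1948),
$$\tilde s_i=\frac{N}{n(N-2)}\Big(\|e_i-\bar e\|^2-\frac1{N(N-1)}\sum_j\|e_j-\bar e\|^2\Big),\tag{5}$$
depends only on the contrasts, so it is the same for errors and residuals. It equals the average of $(e_i-e_j)'(e_i-e_k)/n$ over distinct $j,k\ne i$. Thus
$$s_i-\tilde s_i=\frac2{N-1}\sum_{j\ne i}s_{ij}-\frac1{(N-1)(N-2)}\sum_{j\ne k;\ j,k\ne i}s_{jk}.\tag{6}$$

Suppose all $\sigma_i$ are near one, and define
$$z_i=\sqrt{n/2}\,(s_i/\sigma_i^2-1),\qquad a_i=\frac{\sqrt n}N\sum_{j\ne i}\rho_{ij}.$$
Define $\tilde z_i$ likewise from $\tilde s_i$. Then (6) says $z\approx\tilde z+\sqrt2\,a$.

For the errors, sample variances and correlations are independent and $\|a\|\approx1$. So $a'z$ is approximately $N(0,1)$.

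Residuals that imitate the errors must also have $\|a\|\approx1$. But now $a$ is computed from the data, whereas $\tilde z$ is an estimation error that the data cannot predict. It is therefore $a'\tilde z$ that is approximately $N(0,1)$, and $a'z$ is approximately $N(\sqrt2,1)$. Restoring the correlations leaves a trace in the variances.

## 3 Asymptotic results for fixed variances

### 3.1 A lower bound for all estimators

For $t\in\mathbb R^N$ define the weighted statistic
$$CD(t)=\frac{\sqrt n\sum_{i<j}(t_i+t_j)\rho_{ij}}{\{\sum_{i<j}(t_i+t_j)^2\}^{1/2}},\tag{7}$$
with $0/0=0$. The choice $t=\iota$ gives Pesaran's statistic with $n$ in place of $T$. Let $\mathcal S=\{\sigma:\max_i|\sigma_i^{-2}-1|<n^{-1/4}\}$.

**Theorem 1.** *Under Assumption 1 there are tests $\phi_\sigma$, indexed by $\sigma\in\mathcal S$, with the following properties.*

*(a) Applied to the errors, each $\phi_\sigma$ has level at most $\alpha$ for every true variance vector in $(0,\infty)^N$.*

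*(b) For every sequence of estimators,*
$$\liminf\ \sup_{\mu,\tau,\ \sigma\in\mathcal S}E_{\mu,\tau,\sigma}\,\phi_\sigma(\hat\varepsilon)\ \ge\ \Phi(\sqrt2-c_\alpha).$$

*The test $\phi_\sigma$ rejects if $CD(z)>c_\alpha+o(1)$, with $z$ computed from the index $\sigma$, or if a screening event of vanishing null probability occurs.*

The family of tests does not depend on the estimator. Its members have the form of the power-enhanced test that Juodis and Reese build on Fan, Liao and Yao (2015): a weighted CD statistic plus a screening component. The bound holds even if the variances are known to be asymptotically equal.

### 3.2 Randomized GLS residuals

For positive weights $w$ computed from the contrasts, consider
$$\hat\tau_w=\bar y_w+|w|^{-1/2}\zeta,\qquad \zeta\sim N(0,I_n)\text{ independent of the data}.\tag{8}$$
The infeasible weights $w_i=\sigma_i^{-2}$ give $Q=P$ exactly. *Randomized GLS* uses $w_i=1/\tilde s_i$. Here and below, we take $w=\iota$ if a formula fails to give positive weights.

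**Theorem 2.** *Under Assumption 1, the following hold for randomized GLS, uniformly in $\mu,\tau$ and $\sigma\in[\underline\sigma,\bar\sigma]^N$.*

*(a) $\Psi_\alpha(Q,P)\to\Phi(\sqrt2-c_\alpha)$.*

*(b) The total variation distance between the laws of the matrix $(\rho_{ij})$ under $Q$ and under $P$ tends to zero.*

By Theorem 1, part (a) is the minimax value. It is 18.1%, 40.9% and 55.3% at nominal levels of 1%, 5% and 10%. The minimax total variation distance tends to $2\Phi(1/\sqrt2)-1\approx0.52$.

Part (b) covers the uncorrected CD test, LM tests, maximum and thresholded correlations, and the eigenvalues of the correlation matrix. Any critical value that is valid for the errors remains asymptotically valid. Neither $\sqrt T/N\to0$ nor $\sqrt N/T\to0$ is required.

The distortion in part (a) accumulates when there are several parameters per period.

**Corollary 1.** *Let the units form a fixed number $r$ of known groups. Suppose each group has its own time effects and satisfies Assumption 1. Then the minimax value of $\Psi_\alpha$ tends to $\Phi(\sqrt{2r}-c_\alpha)$.*

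With region-by-year effects for four regions, the limit is 88% at a nominal 5%.

The repair in Theorem 2(b) also preserves power against local network alternatives.

**Proposition 1.** *Modify Assumption 1 so that the vectors $(\eta_{1t},\dots,\eta_{Nt})'$ are i.i.d. $N(0,I+D)$. Let $D$ be symmetric with zero diagonal, $T\|D\|_F^2=O(1)$ and $T\|D\|_{op}^2\to0$. Then the conclusion of Theorem 2(b) still holds.*

An example is a ring of units whose neighbours have correlation of order $(NT)^{-1/2}$.

**Remark 1.** The noise in (8) asymptotically doubles the squared error of infeasible GLS, so the estimator is meant for diagnostics. As with Rademacher weights, the outcome of a test depends on a random draw.

## 4 Re-establishing valid inference for all tests

Theorem 1 treats the variances as parameters. We now adopt the random-variance formulation of Juodis and Reese.

**Assumption 2.** The $\sigma_i$ are i.i.d. with unknown distribution $G$ on $[\underline\sigma,\bar\sigma]$, independently of the $\eta_{it}$.

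The laws $P$ and $Q$ now include the randomness of the $\sigma_i$. This makes it possible to pool information across units. Put $\tilde x_i=\sqrt{n/2}\log\tilde s_i$ and $h=\max(\sqrt n/N,1/n)^{1/5}$. In (8), use the empirical Bayes weights
$$w_i=\frac{1+\sqrt{2/n}\ \hat m_i(\tilde x)}{\tilde s_i},\tag{9}$$
where
$$\hat m_i(x)=\frac{\sum_j\operatorname{sech}\big(\frac{x_i-x_j}h\big)\tanh\big(\frac{x_i-x_j}h\big)}{h\sum_j\operatorname{sech}\big(\frac{x_i-x_j}h\big)}.\tag{10}$$
This is Tweedie's formula (Robbins, 1956) with a kernel estimate of the score, as in Stone (1975), Bickel (1982), and Brown and Greenshtein (2009).

**Theorem 3.** *Under Assumptions 1 and 2, let $\mathcal R_\alpha=\inf_{\hat\tau}\sup_{\mu,\tau,G}\Psi_\alpha(Q,P)$.*

*(a) If $\sqrt T/N\to0$, the weights (9) give $\sup_{\mu,\tau,G}\mathrm{TV}(Q,P)\to0$. Hence $\mathcal R_\alpha\to\alpha$.*

*(b) If $N=O(\sqrt T)$, then $\liminf\mathcal R_\alpha>\alpha$.*

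*(c) If $N=o(\sqrt T)$, then $\mathcal R_\alpha\to\Phi(\sqrt2-c_\alpha)$.*

The threshold has a simple interpretation. With $T$ periods one can distinguish about $\sqrt T$ variance levels, and the estimator has to learn $G$ at that resolution. This takes many units per level. With far fewer units than levels, randomness of the variances gives no advantage in the worst case.

**Remark 2.** Parts (b) and (c) are statements about uniformity, and the least favourable $G$ changes with the sample size. As in (3), the tests there need only have level $\alpha$ under that $G$. Validity under all variances is claimed only in Theorem 1.

## 5 Conclusion

In the Gaussian two-way fixed effects model, one change of estimator asymptotically repairs all correlation-based tests. With fixed unknown variances, no estimator does the same for tests that also use the sample variances, and the unavoidable distortion is that of a normal shift of $\sqrt2$. With i.i.d. variances, the distortion can be removed uniformly exactly when $\sqrt T/N\to0$. We have not studied finite-sample accuracy. Positive results for non-Gaussian errors and for estimated factor loadings remain open.

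## Appendix: Proofs

### A.1 Notation and preliminaries

Limits are taken along arbitrary sequences of parameter values, which gives uniformity. Auxiliary lemmas are in Section A.5. Write
$$\omega_i=\sigma_i^{-2},\quad W=|\omega|,\quad p_i=\omega_i/W,\quad v_i=\sqrt{p_i},\quad x_i=\sqrt{n/2}\log s_i,$$
$$\langle t,d\rangle=\sum_ip_it_id_i,\qquad b_i=\sqrt n\,v_i\sum_{j\ne i}v_j\rho_{ij},\qquad X(t)=\sum_ib_it_i .$$

From now on $P$ also denotes the joint law of the variance parameters, fixed or random, and an array $e$ of errors. Under $P$, the directions $u_i$ are i.i.d. uniform on the sphere, independently of $s$ and the parameters. Standard chi-square and Gaussian matrix bounds give
$$\max_i|\omega_is_i-1|=o_P(1),\qquad E\|e\|_{op}^2\le C(N+n).\tag{A1}$$

Call a quantity *direction-free* if it is a function of $s$ and the parameters. For direction-free $t$, Lemma 1 shows that $X(t)$ has conditional mean zero and conditional variance
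$$\sum_{i<j}p_ip_j(t_i+t_j)^2=\sum_ip_i(1-2p_i)t_i^2+\langle t,\iota\rangle^2\le2\langle t,t\rangle.\tag{A2}$$
So $X(t)=o_P(1)$ if $\|t\|^2=o_P(N)$.

If $\|t\|^2=O_P(N)$, multiplying the coefficients of the $\rho_{ij}$ by direction-free factors that tend to one uniformly changes $X(t)$ by $o_P(1)$. In particular, we may replace $p_i$ by $\hat p_i=s_i^{-1}/\sum_js_j^{-1}$. We write $\hat X$ for that version.

*Likelihood of the contrasts.* Let $\varphi_\omega$ be the density of the errors, and put
$$H(w,e)=\tfrac12|w|\,\|\bar e_w\|^2-\tfrac n2\log|w|.$$
Given $\omega$, the vector $Z=\sqrt W\bar e_\omega$ is $N(0,I_n)$ and independent of the contrasts. Dividing out its density, the likelihood of the contrasts of any array $e$ is proportional to
$$\varphi_\omega(e)\exp H(\omega,e).\tag{A3}$$

*Reduction for lower bounds.* Put a prior on the variance parameters and independent $N(0,R^2I)$ priors on $\mu$ and $\tau$. The data consist of the contrasts, the vector $\bar y$ and the unit time averages. For fixed $N,T$, replacing the last two by independent $N(0,R^2I)$ noise changes the joint law by an amount that vanishes in total variation as $R\to\infty$.

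A supremum over parameters is at least a prior average. Choosing $R$ large for each sample size, we may thus assume:

**(R)** The residual array $e$ is a function of the contrasts and of independent noise. Consequently, the conditional law of the variance parameters given $e$ is the posterior $\Pi(\cdot\mid e)$ with likelihood (A3), whatever the estimator.

### A.2 Proof of Theorem 1

*Step 1: the posterior score.* Let $\omega_i=1+n^{-1/4}U_i$, where the $U_i$ are i.i.d. with density $\pi_0(y)\propto(1-y^2)^4$ on $(-1,1)$. Put
$$q_i=\sqrt2\,n^{-1/4}(\log\pi_0)'(U_i),\qquad q_i^*=-2n^{-1/2}(\log\pi_0)''(U_i).$$
Then $Eq_i^2\le Cn^{-1/2}$ and $Eq_i^{*2}\le C/n$.

With $r_i=e_i-\bar e_\omega$, the log posterior is, up to a constant,
$$\ell(\omega)=\sum_i\log\pi_0(U_i)+\frac n2\sum_i\log\omega_i-\frac n2\log W-\frac12\sum_i\omega_i\|r_i\|^2 .$$
Let $V=\sqrt{2/n}\,\nabla\ell$ and $\mathcal J=-(2/n)\nabla^2\ell$. Since $\partial\bar e_\omega/\partial\omega_j=r_j/W$ and $\sum_i\omega_ir_i=0$,
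$$V_i=\sqrt{\frac n2}\Big(\sigma_i^2-\frac1W-\frac{\|r_i\|^2}n\Big)+q_i,\qquad
\mathcal J_{ij}=(\sigma_i^4+q_i^*)1\{i=j\}-\frac1{W^2}-\frac{2r_i'r_j}{nW}.$$
Expanding $\|r_i\|^2$ and using $p_i\sigma_i^2=1/W$ gives the exact decomposition
$$V=-z+\nu+d,\tag{A4}$$
where
$$\nu_i=\Big(1-\sigma_i^2+\frac2W\Big)z_i-\frac{\langle z,\iota\rangle}W+q_i,\qquad
d_i=\sqrt{2n}\sum_{j\ne i}p_js_{ij}-\sqrt{\frac n2}\sum_{j\ne k}p_jp_ks_{jk}.$$

*Step 2: the tests.* Put $B=\sqrt{\min(N,n)}$. Call $(\omega,s)$ *regular* if the four quantities
$$\max_i|s_i-1|,\qquad \big|\|z\|^2/N-1\big|,\qquad |\bar z|,\qquad \|q\|^2/N$$
are at most $\delta_0$. For the errors, all four are $o_P(1)$. They remain so if $s$ is moved by a vector of squared norm at most $B^{3/2}/n$, because $z$ then moves by $o(\sqrt N)$. Let $\delta_0\to0$ so slowly that, with probability tending to one,
$$(\omega,s)\text{ is regular whenever }\|s-s(\varepsilon)\|^2\le B^{3/2}/n.\tag{A5}$$

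Fix a regular pair and let the directions be i.i.d. uniform. By Lemma 1, $\|a\|^2\to1$ in probability, and
$$E(a'\nu)^2\le\frac{2\|\nu\|^2}N\to0,\qquad E\|d-\sqrt2a\|^2\le C\max_{i,j}\big(Np_j\sqrt{s_is_j}-1\big)^2+\frac CN\to0 .$$
By (A4), $a'z+a'V\to\sqrt2$ in probability, uniformly over regular pairs.

The screening event of $\phi_\sigma$ is the union of
$$\begin{aligned}
\mathcal B_1&=\{\|\tilde s-s\|^2>B\bar s^2/n\ \text{ or some }e_i=0\},\\
\mathcal B_2&=\{|\|a\|^2-1|>\delta\ \text{ or }\ \textstyle\sum_ia_i^4>\sqrt n/N\},\\
\mathcal B_3&=\{(\omega,s)\text{ is regular and }|a'z+a'V-\sqrt2|>\delta\}.
\end{aligned}$$
Here $\omega$, $z$ and $V$ are computed from the index $\sigma$ of the test.

With uniform directions, (6) and Lemma 1 give $E[\|\tilde s-s\|^2\mid s]\le C\bar s^2/n$ and $E\sum_ia_i^4\le3/N$. So if $\delta\to0$ slowly, the conditional probability of the union given $s$ tends to zero, uniformly in $s$ and $\sigma$.

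By Lemma 1(a), $CD(z)$ given $s$ is asymptotically standard normal, also uniformly, unless it is identically zero. In that degenerate case the test does not use it. A critical value $c_\alpha+o(1)$ therefore gives conditional level at most $\alpha$ for every $s$. (For the finitely many sample sizes where it does not, take $\phi_\sigma=0$.) The directions of the errors are uniform and independent of $s$ under all variances, which proves (a).

*Step 3: normality of $Y=a'V$ for residuals.* Assume (R) and condition on $e$, so that $a$ is fixed. The posterior density vanishes on the boundary of its support. Integration by parts in direction $a$ gives
$$E[Yf(Y)\mid e]=E[a'\mathcal Ja\,f'(Y)\mid e]$$
for every bounded $C^1$ function $f$ with bounded derivative.

Stein's bound states that if $E[Yf(Y)]=E[Sf'(Y)]$ for all such $f$, then the law of $Y$ is within $2E|S-1|$ of $N(0,1)$ in total variation (Stein, 1986; Cacoullos, Papathanasiou and Utev, 1994).

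Now $r_i=\varepsilon_i-\bar\varepsilon_\omega$, because the contrasts agree. Outside $\mathcal B_2$, which depends on $e$ only,
$$|a'\mathcal Ja-1|\le\delta+Cn^{-1/4}+\Big(\frac{\sqrt n}N\Big)^{1/2}\|q^*\|+\frac CN+\frac{C\|\varepsilon\|_{op}^2}{nN}.$$
The right side has expectation $o(1)$ by (A1). Hence, uniformly in $y$,
$$\Pr(e\notin\mathcal B_2,\ Y\ge y)\le1-\Phi(y)+o(1).\tag{A6}$$

*Step 4: conclusion.* With probability tending to one, $\varepsilon\notin\mathcal B_1$ and $\bar s(\varepsilon)\le2$. Suppose also that $e\notin\mathcal B_1$.

The two arrays have the same $\tilde s$, and for each of them the mean of $\tilde s$ is $(1+o(1))\bar s$. So $\bar s(e)\le3$ and $\|s(e)-s(\varepsilon)\|^2\le CB/n$. By (A5), $(\omega,s(e))$ is regular, apart from an event of vanishing probability.

For regular pairs, $CD(z)=(1+o(1))a'z$. Acceptance thus implies $e\notin\mathcal B_2$ and, since $e\notin\mathcal B_3$, that $Y\ge\sqrt2-c_\alpha-o(1)$. By (A6), the average acceptance probability is at most $1-\Phi(\sqrt2-c_\alpha)+o(1)$. ∎

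### A.3 Proofs of Theorem 2, Corollary 1 and Proposition 1

**Proof of Theorem 2.** By Lemma 2, $\Lambda_0=\log dQ/dP$ converges in law to $N(-1,2)$ under $P$, and $\exp\Lambda_0$ is uniformly integrable. The Neyman–Pearson lemma gives (a).

Moreover $\Lambda_0=\sqrt2X(z)-1+o_P(1)$. The $z_i$ are i.i.d. with mean zero and variance one, and are independent of $u$. Lemma 3 with trivial $\mathcal F$ yields
$$E_P[\exp\Lambda_0\mid u]\to1\quad\text{in probability}.\tag{A7}$$
The left side is the likelihood ratio of the directions, so Scheffé's lemma gives (b). ∎

Remark 1 follows from $\sqrt W(\hat\tau_w-\tau)=Z-\Delta+\sqrt\kappa\,\zeta$, in the notation of the proof of Lemma 2.

**Proof of Corollary 1.** For the upper bound, use randomized GLS in each group. The log likelihood ratios add and converge to $N(-r,2r)$.

For the lower bound, use independent priors across groups. Reject if a screening event occurs in some group, or if $r^{-1/2}$ times the sum of the statistics $CD(z)$ exceeds $c_\alpha+o(1)$. The posterior is a product over groups, so the $r$ variables $Y$ of Step 3 are independent given $e$. Step 4 then applies with shift $\sqrt{2r}$. ∎

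**Proof of Proposition 1.** Let $P$ be the null law, $L$ the likelihood ratio of the errors under the alternative, and $\eta_i=e_i/\sigma_i$. Since $n\|D\|_{op}\|D\|_F^2\to0$, expanding the Gaussian likelihood gives
$$\log L=\tfrac12\sum_{i,j}D_{ij}\eta_i'\eta_j-\tfrac n4\|D\|_F^2+o_P(1).$$
Replacing $\eta_i'\eta_j$ by $n\rho_{ij}$ changes this by $o_P(1)$. By Lemma 1(a), every subsequential limit of $L$ is lognormal with mean one. So $L$ is uniformly integrable.

The vectors $\chi_i=\eta_i-v_iZ$ are functions of the contrasts. Replacing $\eta_i$ by $\chi_i$ changes the sum by a variable of variance $O(n\|D\|_{op}^2)=o(1)$. Therefore both $L_u=E[L\mid u]$ and $L_c=E[L\mid\text{contrasts}]$ are within $o(1)$ of $L$ in $L^1(P)$.

Under the alternative, the residuals have $P$-density $L_c\exp\Lambda_0$. Truncating $\exp\Lambda_0$ at a large constant and using (A7) gives
$$E[L_c\exp\Lambda_0\mid u]\ge L_u-o_P(1).$$
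The left side and $L_u$ are the densities of the residual and error directions. Since $L_u$ is uniformly integrable, their $L^1$ distance tends to zero. ∎

### A.4 Proof of Theorem 3

Put $\lambda=\sqrt{2/n}$ and $\theta_i=\lambda^{-1}\log\sigma_i^2$. Under $P$ we have $x_i=\theta_i+\xi_i$. The $\xi_i$ are i.i.d., independent of $\theta$, with density
$$g(\xi)=g(0)\exp(-F(\xi)),\qquad F(\xi)=\lambda^{-2}\{\exp(\lambda\xi)-1-\lambda\xi\}.$$
We use the following properties.

- $g$ is unimodal at zero. Locally uniformly, $g$ tends to the standard normal density and $F'(\xi)\to\xi$.
- $F'(\xi_i)=z_i$ and $EF'(\xi_i)^2=EF''(\xi_i)=1$. Hence $\|g'\|_1\le1$ and $\|g''\|_1\le2$.
- For $n\ge2$, $F\ge(|\xi|-1)/2$ and $|F'|\le|\xi|+F$. Hence $g+|g'|\le C\exp(-|\xi|/4)$.

If $f$ is the density of $x_i$ under $G$, then $g'=-F'g$ gives Tweedie's formula
$$m_G(x_i):=E[z_i\mid x_i,G]=-f'(x_i)/f(x_i).\tag{A8}$$
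We also write $m_G$ for the vector of these values.

**Part (a).** Let $t=z-\hat m(x)$. By Lemma 4, $\|t-(z-m_G)\|^2=o_P(N)$. Given $s$, the coordinates of $z-m_G$ are independent with mean zero. Replacing $p$ by $\hat p$ shows that $\langle t,\iota\rangle=o_P(1)$. By the law of large numbers we may pass to a subsequence along which $\langle t,t\rangle\to\gamma$, a constant.

Lemma 2 applies with $L=Ch^{-2}$, because $h^{-4}/\min(N,n)\le h\to0$. So the log likelihood ratio $\Lambda$ given $\omega$ converges in law to $N(-\gamma,2\gamma)$, and $\exp\Lambda$ is uniformly integrable.

By Lemma 2(a), $\Lambda-\Lambda_0$ is a function of $e$ alone. So is $\hat X(m_G)$, since $G$ is fixed. Hence Lemma 2(c) gives
$$\Lambda=A(e)+\sqrt2X(z-m_G)+o_P(1)$$
for some $A(e)=O_P(1)$. By Lemma 3 with $\mathcal F=\sigma(s)$, the second term is asymptotically $N(0,2\gamma)$ given $e$. Comparing characteristic functions shows that $A(e)\to-\gamma$ in probability.

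Lemma 3 now yields $dQ/dP=E_P[\exp\Lambda\mid e]\to1$, and Scheffé's lemma completes the proof.

**Part (b).** Let $G$ make $\theta_i$ uniform on the atoms
$$\vartheta_k=kM+U_k,\qquad k=1,\dots,K=\lfloor c\sqrt n\rfloor,$$
where the $U_k$ are independent random signs. Here $M$ is a large constant, and $c$ is small enough for Assumption 2 to hold. Let $J_i$ be the index of the atom drawn by unit $i$.

We first show that
$$\liminf E\operatorname{var}\big(m_G(x_1)\mid s\big)>0.\tag{A9}$$
By (A8) and the properties of $g$, for large $M$ and $n$,
$$|m_G(x)-(x-\vartheta_k)|\le\tfrac12\quad\text{whenever }|x-kM|\le1 .$$
Consider the event that no other unit draws atom $J_1$ and that $|x_1-J_1M|\le1$. Its probability is bounded away from zero, since $N=O(K)$.

On this event, condition on $s$, $J$ and all signs except $U_{J_1}$. Both values of $U_{J_1}$ have conditional probability bounded away from zero, and they give values of $m_G(x_1)$ at least one apart. Extra conditioning only reduces the expected variance, so (A9) follows.

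Now suppose (b) fails. By (4) and (R), along a subsequence the joint laws of $(G,e)$ for residuals and errors are $o(1)$ apart in total variation. Then so are their $e$-marginals, and the triangle inequality gives
$$E_P\,\mathrm{TV}\big(\Pi(dG\mid e),P(dG\mid e)\big)\to0 .$$
By (A3) and Lemma 2(a), the density of $\Pi(dG\mid e)$ with respect to $P(dG\mid e)$ is $R_G/E_P[R_G\mid e]$, where $R_G=E_P[\exp\Lambda_0\mid G,e]$. This density thus tends to one in probability.

Draw $G'$ from $P(dG\mid s)=P(dG\mid e)$, independently of everything else given $s$. Then $(G',e)$ has the law of $(G,e)$, so $\log R_G-\log R_{G'}=o_P(1)$.

Lemma 3 with $\mathcal F=\sigma(G,s)$ and $t=z-m_G$ gives
$$\log R_G=\sqrt2\hat X(m_G)-1+\Gamma_G+o_P(1),$$
where $\Gamma_G$ is a function of $(G,s)$. Thus $\hat X(m_G-m_{G'})$ is within $o_P(1)$ of a function of $(G,G',s)$.

By Lemma 1(a), this forces its conditional variance to zero. By the equality in (A2), $\|m_G-m_{G'}\|^2/N\to0$ in probability. The coordinates are exchangeable with bounded fourth moments, so
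$$2E\operatorname{var}\big(m_G(x_1)\mid s\big)=E\big(m_G(x_1)-m_{G'}(x_1)\big)^2\to0 .$$
This contradicts (A9).

**Part (c).** For randomized GLS, the joint laws of $(\omega,e)$ have log likelihood ratio $\Lambda_0$, with limit $N(-1,2)$. This gives the upper bound.

For the lower bound, let $M=(\sqrt n/N)^{1/4}\to\infty$ and $K=\lceil NM\rceil$. Let $G$ be uniform on the atoms $\vartheta_k=kM^2+MU_k$, $k\le K$, where the $U_k$ are i.i.d. with density $\pi_0$. Assumption 2 holds because $KM^2=o(\sqrt n)$.

*Given $G$, the variable $z_i$ is almost known.* If $|z_i|\le M$, then $|\xi_i|\le2M$ and $\theta_i$ is the atom nearest to $x_i$. Predict $z_i$ from the nearest atom and clip the prediction to $[-M,M]$. Since $m_G$ is the best predictor,
$$E(z_i-m_G(x_i))^2\le4E[z_i^2;\,|z_i|>M]\to0 .$$
Hence $\hat X(m_G)=X(z)+o_P(1)$.

*Without $G$, it is almost unpredictable.* Let $\mathcal F=\sigma(s,J)$, and call unit $i$ *single* if no other unit shares its atom. This fails with probability at most $1/M$. Given $\mathcal F$, the $z_i$ of single units are independent.

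As in (A8), the second moment of $E[z_i\mid\mathcal F]$ for a single unit is the Fisher information of the law of $MU_1+\xi_1$. It is at most that of $MU_1$, which is $C/M^2$. So $t_i=(z_i-E[z_i\mid\mathcal F])1\{i\text{ single}\}$ satisfies $\|z-t\|^2=o_P(N)$. By Lemma 3, $X(z)$ is asymptotically $N(0,1)$ given $(e,J)$, and hence given $e$.

Fix $c>c_\alpha$ and $\delta>0$. By (A3), Lemma 2(c) and uniform integrability,
$$\Pi\big(\hat X(m_G)>c\mid e\big)=\frac{E_P[\exp(\Lambda_0)1\{\hat X(m_G)>c\}\mid e]}{E_P[\exp\Lambda_0\mid e]}\to\Phi(\sqrt2-c)$$
in $P$-probability. Let $\mathcal E$ be the set of arrays for which the left side is defined and at least $\Phi(\sqrt2-c)-\delta$. Let the test for $G$ reject if $\hat X(m_G)>c$ or $e\notin\mathcal E$.

On the errors, $P(\mathcal E)\to1$, and $X(z)$ is asymptotically $N(0,1)$ under every $G$. So the test has level at most $\alpha$ for all $G$ outside a set of vanishing prior probability.

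On the residuals of any estimator, (R) shows that the rejection probability given $e$ is at least $\Phi(\sqrt2-c)-\delta$, whether or not $e\in\mathcal E$. Letting $c\downarrow c_\alpha$ and $\delta\downarrow0$ completes the proof. ∎

### A.5 Auxiliary lemmas

**Lemma 1.** *Let $u_1,\dots,u_N$ be i.i.d. uniform on the unit sphere of $\mathbb R^n$. The $\rho_{ij}$, $i<j$, are pairwise independent with mean zero and variance $1/n$. Moreover:*

*(a) If $\sum_{i<j}k_{ij}^2=1$, then $\sqrt n\sum_{i<j}k_{ij}\rho_{ij}$ converges in law to $N(0,1)$ as $n\to\infty$, uniformly in $N$ and the constants $k_{ij}$.*

*(b) If $p$ is a probability vector with $\max_ip_i=O(1/N)$ and $\|\gamma\|^2=O(N)$, then $Eb_i^4\le3p_i^2$ and $\sum_i\gamma_ib_i^2=\sum_ip_i\gamma_i+o_P(1)$. For $p_i=1/N$ we have $b=a$.*

*Proof.* By rotation invariance, given $u_i$ the $\rho_{ij}$, $j\ne i$, are i.i.d. and symmetric. Their law does not depend on $u_i$, and has variance $1/n$ and fourth moment at most $3/n^2$. This gives the first claim and the bound on $Eb_i^4$.

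For (a), write $u_i=\eta_i/\|\eta_i\|$ with $\eta_i$ standard Gaussian. Replacing $\rho_{ij}$ by $\eta_i'\eta_j/n$ changes the statistic by a variable with second moment $O(1/n)$. The result is a normalized sum of $n$ i.i.d. Gaussian quadratic forms with mean zero, variance one and fourth moment at most 15. The Berry–Esseen theorem applies.

For (b), write
$$\sum_i\gamma_ib_i^2=n\sum_{i\ne j}\gamma_ip_ip_j\rho_{ij}^2+n\sum_{i,j,k\text{ distinct}}\gamma_ip_iv_jv_k\rho_{ij}\rho_{ik}.$$
The first sum has mean $\sum_i\gamma_ip_i(1-p_i)$ and variance $O(N^{-2})$.

By sign symmetry, $E\rho_{ij}\rho_{ik}\rho_{i'j'}\rho_{i'k'}$ vanishes unless $\{j,k\}=\{j',k'\}$. In that case it is $n^{-2}$ if $i=i'$ and $n^{-3}$ otherwise. So the second sum has second moment at most
$$2\sum_ip_i^2\gamma_i^2+\frac2n\Big(\sum_ip_i|\gamma_i|\Big)^2\to0 .\qquad∎$$

**Lemma 2.** *Let $w$ be given by (9) for any $L$-Lipschitz map $\hat m:\mathbb R^N\to\mathbb R^N$ with coordinates bounded by $L$, where $1\le L=o(\sqrt{\min(N,n)})$. Put $t=z-\hat m(x)$.*

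*(a) Given $\omega$, the log likelihood ratio of the residuals of (8) to the errors is $\Lambda=H(\omega,e)-H(w,e)$.*

*(b) Suppose $\langle t,\iota\rangle\to0$ and $\langle t,t\rangle\to\gamma$ in $P$-probability. Then $\Lambda$ converges in law to $N(-\gamma,2\gamma)$, and $\exp\Lambda$ is uniformly integrable.*

*(c) For $\hat m=0$, part (b) holds with $\gamma=1$, and $\Lambda_0:=\Lambda=\sqrt2X(z)-1+o_P(1)$.*

*Proof.* (a) Put $\kappa=W/|w|$ and $\Delta=\sqrt W(\bar e_\omega-\bar e_w)$. Both are functions of $\omega$ and the contrasts. Given these, $Z$ is $N(0,I_n)$ for the errors and $N(\Delta,\kappa I_n)$ for the residuals. Therefore
$$\Lambda=-\frac n2\log\kappa+\frac12\|Z\|^2-\frac1{2\kappa}\|Z-\Delta\|^2=H(\omega,e)-H(w,e).\tag{A10}$$

(b) Define $w^0$ by (9) with $s,x$ in place of $\tilde s,\tilde x$. By (6), $\|\tilde s-s\|=O_P(n^{-1/2})$. With (A1), this shows that the weights are positive with probability tending to one, and that $\|w-w^0\|=O_P(Ln^{-1/2})$.

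Also $\omega_i-w_i^0=\sqrt{2/n}\,t_i/s_i$. Hence
$$\sqrt n(1-\kappa^{-1})=\sqrt2\sum_i\frac{p_it_i}{\omega_is_i}+O_P(LN^{-1/2})=o_P(1).$$
Next,
$$\Delta=\kappa W^{-1/2}\sum_i(\omega_i-w_i)e_i-(\kappa-1)Z .$$
The last term has norm $o_P(1)$. By (A1), replacing $w$ by $w^0$ in the sum costs $O_P(L\sqrt{1/N+1/n})=o_P(1)$. Using (A1) again, and $E\|\sum_ik_iu_i\|^2=\sum_ik_i^2$, we get in norm
$$\Delta=\sqrt2\sum_iv_it_iu_i+o_P(1).\tag{A11}$$
Lemma 1 gives $\|\Delta\|^2=2\gamma+o_P(1)$, and (A10) becomes
$$\Lambda=\Delta'Z-\gamma+o_P(1).\tag{A12}$$
Since $Z$ is independent of $\Delta$, the limit law follows. Both $\exp\Lambda$ and its limit have mean one, which gives uniform integrability.

(c) For $t=z$, the conditions of (b) hold with $\gamma=1$. It remains to show that $\Delta'Z=\sqrt2X(z)+o_P(1)$. Put $\eta_i=e_i/\sigma_i$ and $\chi_i=\eta_i-v_iZ$. The $\chi_i$ are independent of $Z$. Define
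$$z_i^*=\frac{\|\chi_i\|^2-n(1-p_i)}{\sqrt{2n}},\qquad z_0=\frac{\|Z\|^2-n}{\sqrt{2n}},\qquad \psi_i=\frac{v_i\chi_i'Z}{\sqrt n}.$$
Expanding $\|\eta_i\|^2$ gives
$$z=z^*+\sqrt2\,\psi+z_0p.\tag{A13}$$
Given $Z$ and $\omega$, the vector $\psi$ is centered Gaussian with covariance $n^{-1}\|Z\|^2(\operatorname{diag}p-pp')$. So $\|\psi\|^2\to1$ in probability and $\|z-z^*\|=O_P(1)$.

Let $\Delta^*=\sqrt{2/n}\sum_iv_iz_i^*\chi_i$. By (A11) and (A1), $\Delta=\sqrt{2/n}\sum_iv_iz_i\eta_i+o_P(1)$. The operator norm bound in (A1) then gives
$$\Delta-\Delta^*=\sqrt{2/n}\Big(\sum_iv_i(z_i-z_i^*)\chi_i+\langle z,\iota\rangle Z\Big)+o_P(1)=o_P(1).$$
This difference is independent of $Z$. Hence, by (A13),
$$\Delta'Z=\sqrt2\,\psi'z^*+o_P(1)=\sqrt2\,(\psi'z-\sqrt2)+o_P(1).$$

Finally, $Z=\sum_jv_j\eta_j$ implies
$$\psi_i=n^{-1/2}v_i\sum_{j\ne i}v_j\eta_i'\eta_j+\sqrt2\,p_i(z_i-z_0).$$
So $\psi'z=X(z)+\sqrt2+o_P(1)$, and (A12) completes the proof. ∎

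**Lemma 3.** *Under $P$, let $\mathcal F$ be a $\sigma$-field generated by direction-free quantities, including $\omega$ or $s$. Let $t$ be direction-free with $Et_i^4\le C$, and suppose that given $\mathcal F$ its coordinates are independent with mean zero. Put $\Gamma=\sum_ip_i\operatorname{var}(t_i\mid\mathcal F)$, with $\hat p$ in place of $p$ if $\mathcal F$ includes $s$.*

*Then $\Gamma=\langle t,t\rangle+o_P(1)$. The bounded Lipschitz distance between the law of $X(t)$ given $(\mathcal F,u)$ and $N(0,\Gamma)$ is $o_P(1)$.*

*Suppose also that $\Lambda=A+\sqrt2X(t)+o_P(1)$, where $A=O_P(1)$ is $(\mathcal F,u)$-measurable and $\exp\Lambda$ is uniformly integrable. Then*
$$E[\exp\Lambda\mid\mathcal F,u]=\exp(A+\Gamma)+o_P(1).$$

*Proof.* Switch to $\hat p$ if necessary, so that the $b_i$ are $(\mathcal F,u)$-measurable. Chebyshev's inequality gives the first claim.

By Lemma 1(b), the conditional variance of $\sum_ib_it_i$ is $\Gamma+o_P(1)$, and $\sum_ib_i^4E[t_i^4\mid\mathcal F]=O_P(1/N)$. Lyapunov's theorem gives the second claim.

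For the third, apply the second to $\min(\exp\Lambda,K)$ and let $K\to\infty$, using uniform integrability. ∎

**Lemma 4.** *The map (10) has coordinates bounded by $1/h$ and is $Ch^{-2}$-Lipschitz. Under Assumptions 1 and 2, if $\sqrt n/N\to0$, then*
$$\sup_GE\big(\hat m_1(x)-m_G(x_1)\big)^2\to0 .$$

*Proof.* Write $k=\operatorname{sech}$, $k_{ij}=k((x_i-x_j)/h)$ and $S_{ij}=k_{ij}/\sum_lk_{il}$. Since $|k'|\le k$ and $|k''|\le k$,
$$|\hat m_i|\le1/h,\qquad|\partial\hat m_i/\partial x_j|\le2h^{-2}(S_{ij}+1\{i=j\}).$$
The rows of $S$ sum to one. To bound its column sums, split the line into intervals of length $h$. The points in one interval $I$ contribute at most $\sup_{y\in I}k((y-x_j)/h)/k(1)$ to column $j$. These bounds sum to at most $C$. Thus $\|S\|_{op}\le C$, which gives the Lipschitz property.

Let $f_h$ be the convolution of $f$ with the density $k(\cdot/h)/(\pi h)$, and put $m_h=-f_h'/f_h$. Then $|m_h|\le1/h$. Moving the argument of $g$ towards or past its mode by at most one reduces $g$ by at most a constant factor. Hence $f\le Cf_h$.

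*Bias.* The function $m_h$ is the conditional mean of $z_1$ given $x_1$ plus independent kernel noise. So $\int m_h^4f\le C\int m_h^4f_h\le C$, and likewise $\int m_G^4f\le C$.

The bounds on $g'$ and $g''$ give $\|f-f_h\|_1+\|f'-f_h'\|_1\le Ch$. By the Cauchy–Schwarz inequality,
$$\int|m_h-m_G|f\le\|f'-f_h'\|_1+\int|m_h|\,|f-f_h|\le C\sqrt h .$$
Interpolating between first and fourth moments yields $\int(m_h-m_G)^2f\le Ch^{1/3}$.

*Variance.* Condition on $x_1$ and put $N_h=(N-1)\pi hf_h(x_1)$. We have
$$\hat m_1-m_h(x_1)=\frac{\sum_jk_{1j}\{h^{-1}\tanh((x_1-x_j)/h)-m_h(x_1)\}}{\sum_jk_{1j}}.$$
The numerator terms with $j\ne1$ are independent with mean zero, so the numerator has second moment at most $h^{-2}(1+4N_h)$. By Chebyshev's inequality, the denominator is at least $1+N_h/2$, except with probability at most $4/N_h$. The conditional mean square of the ratio is therefore at most $Ch^{-2}\min(1,1/N_h)$.

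Since $f\le Cf_h$, the integral of this bound against $f$ over $|x_1|\le C\sqrt n$ is at most $Ch^{-3}\sqrt n/N\le Ch^2$. The complement has probability $O(1/n)$ and contributes at most $Ch^{-2}/n\le Ch^3$. ∎
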